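\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,tabularx,a4wide,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{rrule}{Reduction Rule}

\newcommand{\ra}{\textsc{Reachable Assignment}}
\newcommand{\ro}{\textsc{Reachable Object}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\problemdef}[3]{\begin{center}\begin{minipage}{0.95\textwidth}#1\\[2pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}\textbf{Input:}&#2\\\textbf{Question:}&#3\end{tabularx}
\end{minipage}\end{center}}

\title{On Reachable Assignments in Cliques:\\ Exhaustive Search Is Essentially Optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

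\begin{document}
\maketitle

\begin{abstract}
Pairwise trading is one of the simplest ways for agents to redistribute indivisible objects.
In \ra{}, each of $n$ agents holds one object and has strict preferences, and the question is whether a target assignment can be reached by swaps between neighbors in a graph that benefit both of them.
M\"uller and Bentert proved this problem NP-hard on cliques.
We show that searching through all $n!$ assignments is essentially optimal there: unless the Strong Exponential Time Hypothesis (SETH) fails, no algorithm runs in $\Oh((n!)^{1-\varepsilon})$ time for any $\varepsilon>0$.
For preference lists of length at most $\ell$, where $\ell$ is a sufficiently large constant depending on $\varepsilon$, SETH likewise excludes $\Oh(\ell^{(1-\varepsilon)n})$ time.
We also locate where hardness begins.
The problem is polynomial-time solvable on all graphs for lists of length at most three.
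On cliques, it is NP-complete for lists of length at most four, and also for complete lists if only two different lists occur.
\end{abstract}

\section{Introduction}
In a housing market, every agent owns one indivisible object and tries to obtain a better one by trading~\cite{SS}.
Gourv\`es et al.~\cite{GLW} proposed a decentralized version in which the agents are the vertices of a graph.
Two neighbors may swap their objects if both gain from it, and such a swap is called \emph{rational}.
\ra{} asks whether rational swaps can produce a given assignment.
\ro{} asks whether they can bring a given object to a given agent.

Gourv\`es et al.~\cite{GLW} proved both problems NP-complete and solved \ra{} on trees in polynomial time.
Huang and Xiao~\cite{HX} and Bentert et al.~\cite{BCFW} gave polynomial-time algorithms for \ro{} on paths.
The latter also showed that \ro{} is easy for preference lists of length three and NP-hard on cliques for lists of length four.
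Li et al.~\cite{LPS} studied a variant with a graph on the objects, and Ito et al.~\cite{Ito} a variant in which objects are only acceptable or unacceptable.
Brandt and Wilczynski~\cite{BW} proved hardness results for the convergence of swaps to Pareto-optimal assignments.
Closest to our work, M\"uller and Bentert~\cite{MB} showed that \ra{} is solvable in $\Oh(n^3)$ time on cycles and NP-hard on cliques.
They suggested parameters of the preferences as a topic for further study.

NP-hardness leaves a wide gap on cliques.
The obvious algorithm visits up to $n!$ assignments, and to our knowledge not even a running time of $2^{\Oh(n)}$ had been ruled out, on any class of graphs.
We show that under the Strong Exponential Time Hypothesis (SETH) the right bound on cliques is $(n!)^{1\pm o(1)}$.
For lists of length at most $\ell$, the obvious algorithm visits at most $\ell^n$ assignments, and SETH excludes $\Oh(\ell^{(1-\varepsilon)n})$ time once the constant $\ell$ is large enough in terms of $\varepsilon$.
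Both bounds carry over to \ro{}.
We further show that NP-hardness on cliques begins at lists of length four and, for complete lists, at two different preference orders.
Figure~\ref{fig:switch} shows a small market that serves as a building block.

\begin{figure}[ht]
\centering
\begin{tabular}{l@{\qquad\qquad}l}
$u_1$: $\boxed{x_1}\prec x_2\prec y_2\prec y_1$ & $v_1$: $\boxed{y_1}\prec x_1\prec x_2$\\[4pt]
$u_2$: $x_1\prec\boxed{x_2}\prec y_1\prec y_2$ & $v_2$: $\boxed{y_2}\prec x_1\prec x_2$
\end{tabular}
\caption{Four agents on a clique. Lists run from worst to best, and initial objects are boxed.
Each $u_i$ can swap with $v_i$. Alternatively, each $u_i$ swaps with $v_{3-i}$, and then $u_1$ swaps with $u_2$.
Either way $u_i$ ends with $y_i$, so the choice shows only in the positions of $x_1$ and $x_2$.}
\label{fig:switch}
\end{figure}

The lower bound has to fit a formula with $\nu$ variables into a market with only $(1+o(1))\nu/\log\nu$ agents.
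It therefore cannot afford a new agent or object per clause.
Agents and objects must be reused, and on a clique only the preferences can prevent unintended swaps between different uses.
We proceed in three steps.
First, we store a truth assignment in the positions of almost all objects, and we schedule operations on these objects so that the same agents can carry out many of them.
Second, we implement the operations in a market whose agents may replace auxiliary objects by fresh ones.
Third, we simulate these replacements with a vanishing fraction of additional agents.

Some ingredients come from earlier work.
Cygan et al.~\cite{Cygan} proved $2^{\Omega(n\log n)}$ lower bounds for graph embedding problems under the Exponential Time Hypothesis.
From them we take the ideas of grouping variables and of guessing how often each value occurs, so that only a permutation remains to be found.
Miltzow et al.~\cite{Miltzow} used permutation networks in a hardness proof for token swapping.
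The schedule, the gadgets, and the reuse of objects are the new parts, and they give the optimal constant in the exponent.

\section{Preliminaries and Preprocessing}
We write $[a,b]$ for $\{a,\dots,b\}$, and logarithms are to base two.
Let $N$ be a set of $n$ agents and $X$ a set of $n$ objects.
Each agent has a \emph{preference list}, a strict order on a subset of $X$ that includes its initial object.
It accepts only objects on its list.
Since we will build lists by appending better objects, we write them \emph{from worst to best}, using $\prec$.
An \emph{assignment} is a bijection from $N$ to $X$.
In a \emph{rational swap}, two agents that are adjacent in a graph $G$ on $N$ exchange their objects and both move up in their lists.

\problemdef{\ra}{Agents, objects, preference lists, a graph $G$, and assignments $\sigma_0$ and $\sigma$.}{Does some sequence of rational swaps turn $\sigma_0$ into $\sigma$?}

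In \ro{}, the target $\sigma$ is replaced by one agent and one object that this agent shall obtain.
We will often use that two agents can swap two objects only if both list both objects and rank them in opposite ways.
Every agent swaps fewer than $n$ times, so both problems are in NP.
A breadth-first search from $\sigma_0$ gives the following upper bound.

\begin{observation}\label{obs:bfs}
With lists of length at most $\ell$, both problems are solvable in $\min\{n!,\ell^n\}\cdot n^{\Oh(1)}$ time on every graph.
\end{observation}

For \ra{}, the following slight extension of a rule from~\cite{MB} is correct because agents only move up.

\begin{rrule}\label{rr}
Reject if some agent $a$ does not list $\sigma(a)$ or ranks it below $\sigma_0(a)$.
Otherwise, delete everything below $\sigma_0(a)$ and above $\sigma(a)$ from the list of each agent $a$.
\end{rrule}

Let $\nu$ denote the number of variables of a formula.
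SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT has no $\Oh(2^{(1-\varepsilon)\nu})$-time algorithm.
The Exponential Time Hypothesis (ETH) states that 3-SAT has no $\Oh(2^{\delta\nu})$-time algorithm for some $\delta>0$.
A \emph{$(k,\Delta)$-formula} is a $k$-CNF formula in which every variable occurs in at most $\Delta$ clauses.
We use the Sparsification Lemma and Bene\v{s} networks in the following forms.

\begin{lemma}[\cite{IP,IPZ}]\label{lem:sparse}
For all $k$ and $\eta>0$ there is a $\Delta$ such that every $k$-CNF formula can be rewritten in $2^{\eta\nu}\nu^{\Oh(1)}$ time as a disjunction of at most $2^{\eta\nu}$ $(k,\Delta)$-formulas on the same variables.
\end{lemma}

\begin{lemma}[\cite{Benes}]\label{lem:benes}
For $g=2^r$ one can compute in $g^{\Oh(1)}$ time a sequence of $\Oh(rg)$ transpositions of $[1,g]$ such that every permutation of $[1,g]$ is the product of a subsequence.
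\end{lemma}

\section{A Tight Lower Bound for \ra{} on Cliques}
In this section we reduce satisfiability to \ra{} on cliques.
Subsection~\ref{sub:schedule} describes how truth assignments are stored and which agent does what.
Subsection~\ref{sub:market} defines the preferences and proves their correctness in a market with one additional kind of move.
Subsection~\ref{sub:coins} removes this move.

Throughout, $k$ and $\Delta$ are fixed, and constants in $\Oh$-notation may depend on them.
Let $\phi$ be a $(k,\Delta)$-formula with $\nu\ge3$ variables and no empty clause.
Let $r\ge1$ be an integer with
\begin{equation}\label{eq:r}
2^r r^9\le\nu ,
\end{equation}
and let $g:=2^r$ and $W:=r^2$. Note that $W\le rg$.

\subsection{Scheduling the Agents}\label{sub:schedule}
Our clause gadget needs at least three variables.
We therefore let the \emph{scope} of the $j$-th clause consist of its own variables and the variables numbered $j$, $j+1$, and $j+2$ modulo $\nu$.
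Each scope has between $3$ and $k+3$ variables.
As there are at most $\Delta\nu$ clauses, each variable lies in at most $4\Delta$ scopes.

\begin{definition}
A \emph{track} consists of $r$ slots, each with room for one variable.
A \emph{class} consists of $g$ tracks and $g$ objects called \emph{goods}, both numbered from $1$ to $g$.
A \emph{zone} consists of $W$ classes, one for each \emph{level} in $[1,W]$.
\end{definition}

We place the variables one by one into free slots such that no two variables of a scope share a zone.
We open a new zone only if this is otherwise impossible.
Each variable is barred from $\Oh(1)$ zones that are not full, so we open at most $\nu/(Wgr)+\Oh(1)$ zones.
By~\eqref{eq:r}, the total number $m$ of tracks satisfies
\begin{equation}\label{eq:m}
m\le \nu/r+\Oh(Wg)\le\nu/r+\Oh(\nu/r^2).
\end{equation}

A \emph{guess} gives every good a \emph{value} in $\{0,1\}^r$ such that the values within each class are lexicographically non-decreasing.
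It thus chooses a multiset of $g$ values per class, and there are $\binom{2g-1}{g}^{m/g}\le4^m$ guesses.
Placing a good on a track assigns the bits of its value to the variables of the track.

We use two kinds of \emph{operations}.
A \emph{switch} acts on two tracks of one class and will allow their goods to be exchanged.
The \emph{test} of a clause acts on the tracks that contain its scope and will check the clause.
An operation \emph{touches} the classes of its tracks, so it touches at most one class per zone.
We arrange the operations in rounds, in three phases, such that no class is touched twice in a round.
\begin{enumerate}
\item Every class gets one switch per round, following the sequence of Lemma~\ref{lem:benes}.
\item Every clause gets one test. A test shares a class with $\Oh(rg)$ other tests, so a greedy coloring fits the tests into $\Oh(rg)$ rounds.
\item The first phase is repeated.
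\end{enumerate}
There are $T=\Oh(rg)$ rounds.
We order the operations by round and break ties arbitrarily.

We next assign agents to the operations.
This is only a plan and does not yet involve any swaps.

\begin{construction}\label{con:schedule}
The agents introduced here are called \emph{traders}.
Initially, every track has its own trader, its \emph{holder}.
For every zone and every $d\in[1-W,T-1]$ there is a \emph{lane} $d$ in which two further traders wait.

Process the operations in order.
For each class $K$ that an operation of round $t$ touches, the operation uses lane $t-\operatorname{level}(K)$ of the zone of $K$.
It \emph{takes} the two traders waiting there and \emph{returns} two traders to this lane.
\begin{itemize}
\item A switch on tracks with holders $u_1,u_2$ takes $v_1,v_2$.
Then $v_i$ replaces $u_i$ as holder, and $u_1,u_2$ are returned.
\item A test takes $v_i,w_i$ for its $i$-th track, whose holder is $u_i$.
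Then $v_i$ replaces $u_i$ as holder, and $u_i,w_i$ are returned.
\end{itemize}
The traders named here are the \emph{participants} of the operation on the respective class.
A trader \emph{joins} $K$ if it is an initial holder in $K$ or is taken for $K$.
\end{construction}

There are $m/(Wg)$ zones with $\Oh(rg)$ lanes each, so the number of traders is $m+\Oh(m/r)$.
The purpose of the lanes is the following property.

\begin{observation}\label{obs:levels}
The classes that a trader joins lie in one zone and have strictly increasing levels.
\end{observation}
\begin{proof}
A trader that joins $K$ is next returned, if at all, by an operation touching $K$, to a lane of the same zone.
A lane and a round determine a class, so each lane is used at most once per round.
The next use of the lane is hence in a later round and therefore at a higher level.
\end{proof}

\subsection{A Market with Renamings}\label{sub:market}
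We now fix a guess and give the traders their lists.
Besides goods, the lists contain auxiliary objects called \emph{tokens}.
Within a list, a class or a subset of a class stands for its goods in the order of their numbers.

\begin{construction}\label{con:lists}
The initial holder of track $j$ of class $K$ starts with the list $K$ and holds good $j$.
Every other trader starts with a list consisting of an \emph{initial token} of its own, which it holds.
Process the operations in order.
Each operation $C$ introduces new tokens, the \emph{tokens of $C$}.
First, every trader taken by $C$ appends a \emph{private} token, which nobody else lists.
Then the participants append the following.
\begin{itemize}
\item For a switch in class $K$ and $i\in\{1,2\}$:
\[ v_i:\ y_i\prec K, \qquad\qquad u_i:\ y_{3-i}\prec y_i. \]
\item For a test, let the scope have $h\ge3$ variables, and let the $i$-th one lie in class $K_i$.
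Let $S_i$ contain the goods of $K_i$ whose bit for the slot of this variable makes a literal of this variable in the clause true.
The set $S_i$ may be empty.
For $i\in[1,h]$, with indices modulo $h$:
\begin{align*}
v_i&:\ y_i\prec K_i,\\
w_i&:\ p_i\prec S_i\prec y_i\prec p_{i+1},\\
u_i&:\ p_i\prec p_{i-1}\prec\dots\prec p_{i-h+1}\prec y_i \qquad(\text{where } p_{i-h+1}=p_{i+1}).
\end{align*}
\end{itemize}
\end{construction}

The tokens of operations do not exist at the start.
They are created as follows.

\begin{definition}
A trader taken by $C$ lists three consecutive tokens: the last entry of its list before $C$, its private token of $C$, and $y_i$ (for $v_i$) or $p_i$ (for $w_i$).
Without a partner, it may replace the first by the second and the second by the third.
These moves are the \emph{renamings of $C$}.
A \emph{run} is a sequence of renamings and of rational swaps between arbitrary traders.
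It is \emph{complete} if it executes every renaming and every trader that is in a lane at the end of Construction~\ref{con:schedule} reaches the top of its list.
\end{definition}

Traders only move up, so a run creates each token at most once.
We order the renamings by their operations, keeping the two renamings of each taken trader in their natural order.
We first describe the intended run.

\begin{lemma}\label{lem:complete}
If $\phi$ is satisfiable, then for some guess there is a complete run that executes the renamings in order and ends with the last holder of track $j$ of each class holding good $j$, for all $j$.
\end{lemma}
\begin{proof}
A satisfying assignment gives each track a vector in $\{0,1\}^r$, with zeros in the unused slots.
Choose the guess whose values in each class are the vectors of its tracks.
We carry out the operations in order.
Between operations, every holder has a good of its class, and every waiting trader has the token it appended last.
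Each operation begins with its renamings.

As in Figure~\ref{fig:switch}, a switch can be carried out with or without exchanging the goods of its tracks.
By Lemma~\ref{lem:benes}, the first phase can therefore give every track a good whose value is its vector, and the third phase can bring good $j$ back to track $j$.

In a test, some $u_i$ holds a good of $S_i$, since the clause is satisfied.
It swaps this good to $w_i$ for $p_i$, and $w_i$ swaps it to $v_i$ for $y_i$.
Next, $u_i$ swaps with $w_{i-1},w_{i-2},\dots,w_{i-h+1}$ in turn.
Each of these traders $w_j$ receives $p_{j+1}$, and $u_i$ ends with $p_{i+1}$.
It swaps this token to $w_i$ for $y_i$.
Finally, $u_j$ swaps with $v_j$ for all $j\ne i$.
All these swaps are rational, every good stays on its track, and every returned trader holds the token it appended last.
\end{proof}

For the converse, we show that no swap can mix two operations.

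\begin{lemma}\label{lem:local}
Every swap in a run exchanges a token of some operation $C$ for another token of $C$ or for a good.
In the second case, $C$ touches the class $K$ of the good, both traders are participants of $C$ on $K$, and the one receiving the good is taken by $C$.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:levels}, every trader lists goods of one zone only and ranks them by level and then by number.
So two goods are never swapped.
Initial tokens occur in one list only.
All traders rank tokens of different operations in the order of the operations, so these are never swapped for each other either.

Suppose that a token $y$ of $C$ is swapped for a good $x$.
Both traders list $x$ and $y$, so they are participants of $C$ on the unique class $K$ that $C$ touches in the zone of $x$.
In the list of such a participant, the goods below $y$ have level at most $\operatorname{level}(K)$, and the goods above $y$ have level at least $\operatorname{level}(K)$.
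As the two traders rank $x$ and $y$ in opposite ways, $x$ belongs to $K$.
The old holders rank all of $K$ below the tokens of $C$, so the receiver of $x$ is a taken trader.
\end{proof}

\begin{lemma}\label{lem:sound}
If there is a complete run for some guess, then $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
We first extract a truth assignment.
Let $\tau$ be a track of class $K$, and let $a$ be its holder after the first phase of Construction~\ref{con:schedule}.
Let $M_\tau$ consist of $a$ and all traders taken by tests for $\tau$.
The goods of $K$ are consecutive in the list of $a$, and goods are never swapped for goods.
Hence $a$ holds at most one good of $K$ during the whole run.
Every other trader in $M_\tau$ joins $K$ only through the test that takes it.
By Lemma~\ref{lem:local}, it can obtain a good of $K$ only from a participant of this test on $K$, and these participants all lie in $M_\tau$.
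Thus at most one good of $K$ is ever held within $M_\tau$.
Set the variables of $\tau$ according to its value, or arbitrarily if there is no such good.

Now consider the test of a clause.
It suffices to show that some $w_i$ holds a good of $S_i$ at some time, since this good then sets the $i$-th variable of the scope so as to satisfy the clause.
Every $w_i$ holds $p_{i+1}$ at some time, because this token is either the top of its list or is replaced in one of its renamings.
Since $p_{i+1}$ is created by $w_{i+1}$, some swap involves one of $p_1,\dots,p_h$.
Consider the first such swap.
Just before it, each existing $p_j$ is with $w_j$, so some $w_i$ gives away $p_i$.
By Lemma~\ref{lem:local}, it receives $p_{i+1}$, $y_i$, or a good of $S_i$.

The token $p_{i+1}$ could only come from $w_{i+1}$, which does not list $p_i$ because $h\ge3$.
The token $y_i$ could only come from $u_i$, the only other trader that lists both $p_i$ and $y_i$, but $u_i$ prefers $y_i$.
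So $w_i$ receives a good of $S_i$.
\end{proof}

\subsection{Removing the Renamings}\label{sub:coins}
There are four renamings whenever a class is touched, and hence $R=\Oh(Tm/g)=\Oh(mr)$ renamings in total.
One object per token would be far too many.
Instead, we represent the tokens by a small set of objects called \emph{coins}.
A renaming becomes a swap with an additional agent called a \emph{depot}.

\begin{construction}\label{con:coins}
Give each initial token a new coin.
Depots are created when needed.
A new depot initially holds a new coin and lists only this coin.
The \emph{current coin} of a depot is the last entry of its list so far.

A \emph{symbol} is a class or a coin.
For a trader $a$, let $I(a)$ contain all classes it ever joins and the coins given so far to tokens on its list.
For a depot $a$, let $I(a)$ contain the coins on its list so far.
For a symbol $s$, let $\Gamma(s)$ be the union of all sets $I(a)$ that contain $s$.

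Process the renamings in order, one per \emph{step}.
Suppose that a renaming of operation $C$ replaces the token $y'$, which has coin $z'$, by the token $y$.
Let
\[ F:=\Gamma(z')\ \cup \bigcup_{a\text{ participant of }C} I(a). \]
Choose a depot $d$ with current coin $z$ such that $\Gamma(z)\cap F=\emptyset$ and each of $d$ and $z$ has been chosen fewer than $W$ times.
If there is none, create a new depot and choose it.
Give $y$ the coin $z$, and append $z'$ to the list of $d$.

At the end, replace every token by its coin, and connect all traders and depots by a clique.
The \emph{helpers} are the depots and the traders that are in a lane at the end of Construction~\ref{con:schedule}.
The target $\sigma$ gives every helper the top of its list, and it gives good $j$ of each class to the last holder of track $j$.
\end{construction}

The target is a bijection.
Indeed, after each operation, the current coins of the depots and the coins of the tokens last appended by the waiting traders comprise every coin exactly once.
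This is preserved because a step exchanges two coins between a trader and a depot, and each non-private token of an operation is appended last by exactly one returned trader.

The next lemma shows that reusing coins creates no new swaps.

\begin{lemma}\label{lem:coins}
No list contains a coin twice, and every rational swap is of one of two kinds.
\begin{enumerate}
\item It is between two traders, and each coin involved stands for the same token in both lists.
\item It is between the trader and the depot of a renaming and exchanges the coins $z$ and $z'$ of that step.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a step, with the notation of Construction~\ref{con:coins} and with all sets taken just before the step.
It adds $z$ to $I(a)$ for the traders $a$ that list $y$, and it adds $z'$ to $I(d)$.
These traders are participants of $C$.
So $I(a)\subseteq F$ and $z'\in F$, whereas $z\in I(d)\subseteq\Gamma(z)$.
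As $\Gamma(z)\cap F=\emptyset$, no coin is added to a list that already has it.
We need two more facts.

(a) \emph{In the list of a participant of $C$, the coin of a token of $C$ stands for no other token of $C$ or of an earlier operation.}
Of two such tokens, the one that gets its coin later is a token of $C$.
In that step the coin of the other token is in $F$, so it is not chosen.

(b) \emph{If a step brings two symbols together in some set $I(\cdot)$, then no set contained both before.}
The pair is either $\{z,s\}$ with $s\in F$, and then $s\notin\Gamma(z)$, or it is $\{z',s\}$ with $s\in\Gamma(z)$, and then $s\notin\Gamma(z')$.

Now let two agents $a$ and $b$ swap.
All traders rank goods alike, so at least one of the two objects is a coin.
Replacing a good by its class yields a pair of symbols that lies in both $I(a)$ and $I(b)$.
A coin lies in only one set when it is created.
By~(b), the pair therefore entered $I(a)$ and $I(b)$ in the same step, whose notation we use.
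Only one depot is affected by this step, so we may assume that $a$ is a trader.

Suppose that $b$ is a trader too.
Then the pair is $\{z,s\}$, and $z$ stands for $y$ in both lists.
If $s$ is a class, we are done.
Otherwise, $s$ stands in each list for a token of $C$ or of an earlier operation (or for an initial token, which we count as earlier).
If both tokens are earlier, then both traders prefer $z$ and cannot swap.
If one is a token of $C$, then the two tokens are equal by~(a).

Suppose that $b=d$.
Then the pair is $\{z,z'\}$.
One of $y$ and $y'$ is a private token of $C$.
The trader $a$ lists $y$, and if $y'$ is the private one, then $a$ also lists $y'$ by~(a).
In both cases $a$ lists the private token, so it is the trader of this renaming.
\end{proof}

It remains to count the depots.

\begin{lemma}\label{lem:size}
There are $\Oh(\nu/r^2)$ helpers and at most $\nu/r+\Oh(\nu/r^2)$ agents, and all lists have length $\Oh(r^22^r)$.
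\end{lemma}
\begin{proof}
A trader joins at most $W$ classes and participates in at most $2W$ operations.
So it lists at most $Wg$ goods and $\Oh(W)$ coins.
A depot lists at most $W+1$ coins.
This bounds the list lengths and shows $|I(a)|=\Oh(W)$ for every agent $a$.

A coin is given to at most $W+1$ tokens.
Each token is listed by $\Oh(1)$ traders and is replaced in at most one renaming.
Hence a coin lies in $\Oh(W)$ sets $I(a)$, and so $|F|=\Oh(W^2)$ in every step.
A class lies in at most $g+2T=\Oh(rg)$ sets.
Thus $|\Gamma(s)|=\Oh(rgW)$ for every symbol $s$.

Consider a step that creates a depot.
Different depots have different current coins, and $s\in\Gamma(z)$ is equivalent to $z\in\Gamma(s)$.
The condition $\Gamma(z)\cap F=\emptyset$ therefore excludes at most $\sum_{s\in F}|\Gamma(s)|=\Oh(rgW^3)=\Oh(r^72^r)$ depots.
The two limits on earlier choices exclude at most $2R/W=\Oh(m/r)$ depots.
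All existing depots are excluded, so by~\eqref{eq:r} and~\eqref{eq:m} there are never more than $\Oh(\nu/r^2)$ depots.
The lanes contain $\Oh(m/r)=\Oh(\nu/r^2)$ traders, and exactly $m$ agents are not helpers.
\end{proof}

We can now summarize the reduction.

\begin{proposition}\label{prop:red}
Construction~\ref{con:coins} yields $2^{\Oh(\nu/r)}$ instances on cliques, one per guess and each in polynomial time.
If $\phi$ is satisfiable, then one of them is a yes-instance.
If rational swaps bring all helpers to their targets in one of them, then $\phi$ is satisfiable.
\end{proposition}
\begin{proof}
There are at most $4^m$ guesses, and all constructions take polynomial time.
If $\phi$ is satisfiable, take the run of Lemma~\ref{lem:complete} and replace each renaming by the swap with its depot.
The renamings are executed in order, so the depot always holds the required coin.
The resulting sequence reaches $\sigma$.

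Conversely, by Lemma~\ref{lem:coins} every sequence of rational swaps becomes a run when each trader reads its coins as its tokens.
By the same lemma, a depot moves up exactly one position with each swap.
It thus reaches its target only if all its renamings are executed.
So if all helpers reach their targets, then the run is complete, and Lemma~\ref{lem:sound} applies.
\end{proof}

Choosing $r$ gives our main theorem, which complements Observation~\ref{obs:bfs}.

\begin{theorem}\label{thm:main}
Assume SETH and let $\varepsilon>0$.
\begin{enumerate}
\item \ra{} on cliques cannot be solved in $\Oh((n!)^{1-\varepsilon})$ time.
\item There is an $\ell_0$ such that, for every fixed $\ell\ge\ell_0$, \ra{} on cliques with lists of length at most $\ell$ cannot be solved in $\Oh(\ell^{(1-\varepsilon)n})$ time.
\end{enumerate}
Assuming only ETH, \ra{} on cliques cannot be solved in $2^{o(n\log n)}$ time.
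\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$.
By SETH and Lemma~\ref{lem:sparse}, there are $k$ and $\Delta$ such that satisfiability of $(k,\Delta)$-formulas cannot be decided in $\Oh(2^{(1-\varepsilon/2)\nu})$ time.

For the first statement, let $r:=\lfloor\log\nu-9\log\log\nu\rfloor$.
For large $\nu$, this is positive and satisfies~\eqref{eq:r}.
There are $2^{o(\nu)}$ instances.
By Lemma~\ref{lem:size}, each has $n\le(1+o(1))\nu/\log\nu$ agents, so
\[ \log(n!)\le n\log n\le(1+o(1))\nu. \]
An $\Oh((n!)^{1-\varepsilon})$-time algorithm would thus decide $\phi$ in $2^{(1-\varepsilon+o(1))\nu}$ time, a contradiction.
In the same way, a $2^{o(n\log n)}$-time algorithm would decide $(3,\Delta)$-formulas in $2^{o(\nu)}$ time for every $\Delta$.
By Lemma~\ref{lem:sparse}, this contradicts ETH.

For the second statement, let $cr^22^r$ bound the list lengths in Lemma~\ref{lem:size}, and let $r$ be the largest integer with $cr^22^r\le\ell$.
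Then $\log\ell\le r+\Oh(\log r)$, and~\eqref{eq:r} holds for all large $\nu$.
An $\Oh(\ell^{(1-\varepsilon)n})$-time algorithm would decide $\phi$ in $2^{(1-\varepsilon+\Oh((\log r)/r))\nu}\nu^{\Oh(1)}$ time.
This is a contradiction once $\ell$, and with it $r$, is large enough.
\end{proof}

Since there are few helpers, one more object can check that they all reach their targets.

\begin{corollary}
Theorem~\ref{thm:main} also holds for \ro{}.
\end{corollary}
\begin{proof}
Let $a_1,\dots,a_q$ be the helpers, with targets $t_1,\dots,t_q$.
Add objects $x^*$ and $c_j,c'_j$ for $j\in[1,q]$, and append $c_j$ to the list of $a_j$.
Add the following agents to the clique, omitting the entry $c'_{q+1}$:
\[ b_0:\ \boxed{x^*}\prec c'_1,\qquad b_j:\ \boxed{c_j}\prec t_j\prec c'_j\prec x^*\prec c'_{j+1},\qquad b'_j:\ \boxed{c'_j}\prec t_j. \]
The only pairs that include a new agent and share two objects are $\{a_j,b_j\}$, $\{b_j,b'_j\}$, and $\{b_{j-1},b_j\}$.
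To receive $x^*$, agent $b_j$ must swap with $a_j$, $b'_j$, and $b_{j-1}$ in this order.
So $b_q$ can obtain $x^*$ if and only if rational swaps in the old instance can bring all helpers to their targets.
The bounds of Lemma~\ref{lem:size} still hold, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{NP-Hardness on Cliques with Restricted Preferences}
In this section we determine how simple the preferences can be before the problem becomes easy.
Subsection~\ref{sub:short} treats the length of the lists, and Subsection~\ref{sub:two} the number of different lists.

\subsection{Short Lists}\label{sub:short}
We show that the threshold between three and four, found by Bentert et al.~\cite{BCFW} for \ro{}, also holds for \ra{}.
The algorithm uses a greedy check in the spirit of~\cite{GLW,MB}.

\begin{proposition}
\ra{} with lists of length at most three is solvable in polynomial time on every graph.
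\end{proposition}
\begin{proof}
Apply Reduction Rule~\ref{rr}, and delete all agents that start with their targets, together with their objects.
In a solution, every remaining agent swaps once or twice.
Prescribing this number determines the sequence of objects the agent holds.
For any set of agents with prescribed numbers, we can check greedily whether they can reach their targets among themselves.
Indeed, if two neighbors each hold the next object of the other, then neither can make any other swap first, so their swap can be made immediately.

An \emph{orbit} is a cycle of the permutation $\sigma_0^{-1}\circ\sigma$.
Call it \emph{self-sufficient} if its agents can reach their targets among themselves with exactly two of them swapping once.
This can be checked by trying all pairs.
Let $U$ be the smallest set of agents that contains all other orbits and, with each agent, the initial owners of all objects on its list.
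Then $U$ is a union of orbits.
We accept if and only if the agents of $U$ can reach their targets among themselves with each swapping twice.
In that case $\sigma$ is reachable, since all orbits outside $U$ are self-sufficient.

Conversely, consider a solution and the graph formed by its swaps.
Its components are paths and cycles.
The product of the transpositions along a path, in any order, is a single cycle.
So every path is a self-sufficient orbit.
An agent on a cycle holds every object on its list at some time, and these objects start in its component.
Hence all agents of $U$ lie on cycles and swap twice.
They list only the $|U|$ objects they start with, so they never swap with an agent outside $U$.
Thus we accept.
\end{proof}

For lists of length four, we encode a problem in the order of the swaps.
In \textsc{Betweenness}, we are given a finite set and triples $(a,b,c)$ of distinct elements.
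The question is whether some linear order puts $b$ between $a$ and $c$ for every triple.
This problem is NP-complete~\cite{Opatrny}.

\begin{theorem}
\ra{} is NP-complete on cliques with lists of length at most four.
\end{theorem}
\begin{proof}
We use three kinds of gadgets, each with its own agents and objects.
The bottom entry of a list below is the \emph{start} of the agent, and the top entry is its \emph{goal}.
\begin{itemize}
\item A \emph{fork} has agents $1,\dots,4$, where agent $i$ has the list $x_i\prec x_{i-1}\prec x_{i+1}$, with indices modulo four.
Agent $4$ is its input, and agents $1$ and $2$ are its outputs.
\item A \emph{join} is a fork with all lists reversed, inputs $1$ and $2$, and output $4$.
\item A \emph{relay} with inputs $1,\dots,p$ and outputs $p+1,\dots,s$ has agents $0,\dots,s+1$.
Agent $0$ has the list $z\prec c_1$, agent $j\in[1,s]$ has $c_j\prec z\prec c_{j+1}$, and agent $s+1$ has $c_{s+1}\prec z$.
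\end{itemize}
To \emph{link} an output $u$ to an input $v$, identify the goal of $u$ with the start of $v$, and add one new object at the top of the list of $u$ and at the bottom of the list of $v$.
The link \emph{fires} when $u$ and $v$ swap these two objects.

Take a relay for every element, with as many inputs and outputs as needed.
For every triple $(a,b,c)$, take a fork with a link from the relay of $b$ and links to the relays of $a$ and $c$.
Also take a join with links from the relays of $a$ and $c$ and a link to the relay of $b$.
Every input and every output is in exactly one link, so all lists have length at most four.
Each agent initially holds the bottom of its list, and its target is the top.
These are assignments, since no object is involved in two links.

Any two gadgets share at most one link.
So the only swaps between gadgets are firings.
An input cannot swap before its link fires, and an output must hold its goal for its link to fire.
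Within a relay, only consecutive agents share two objects, so $z$ travels through the agents $0,\dots,s+1$ in order.

Suppose that the target is reached, so that all links fire.
Let $t(e)$ be the time at which agents $p$ and $p+1$ of the relay of $e$ swap.
All links into this relay fire before $t(e)$, and all links out of it fire after $t(e)$.
In a fork, the two outgoing links cannot both fire before the incoming one, since then $x_1$ would have to be with agent $3$, who does not list it.
Hence $t(b)<\max\{t(a),t(c)\}$.
In a join, agent $4$ starts with $x_1$ and can give it only to agent $1$ or $2$.
So the outgoing link fires after an incoming one, and $t(b)>\min\{t(a),t(c)\}$.
Thus $t$ gives the required order.

Conversely, suppose that such an order exists.
A fork can be solved by either of the swap sequences
\[ \{1,2\},\{3,4\},\{2,4\}\qquad\text{and}\qquad\{2,3\},\{1,4\},\{1,3\}. \]
So either output, as we choose, can reach its goal before the input is needed, and the fork can be finished later.
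The reversed sequences solve a join.
So its output can reach its goal using either input alone, and the join can be finished later.

Process the elements in order.
For an element $e$, we fire the links into its relay, run the relay, and fire the links out of it.
We check that the incoming links can fire.
If $e$ comes first in a triple, we make the first swap of the suitable sequence of the fork.
If $e$ is in the middle, one link into the join has fired, and we make the first two swaps of the suitable sequence.
If $e$ comes last, the link into the fork has fired, and we finish the fork.
After the last element, we finish all joins.
\end{proof}

\subsection{Two Preference Orders}\label{sub:two}
If all agents have the same list, then no swap is rational.
We show that two lists suffice for hardness.
We reduce from the following problem: given transpositions $\tau_1,\dots,\tau_m$ and a permutation $\pi$ of $[1,k]$, is $\pi$ the product of a subsequence of the transpositions?
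Its NP-hardness follows from a result of Garey et al.~\cite{GJMP}, as shown by Aichholzer et al.~\cite{Aichholzer}, who used it for token swapping.

\begin{theorem}
\ra{} is NP-complete on cliques even if the list of every agent is one of two linear orders of all objects.
\end{theorem}
\begin{proof}
The objects form blocks $D_0,\dots,D_{m+1}$.
For $j\in[1,m]$, the block $D_j$ is the disjoint union of $A_j=\{a_{j,1},\dots,a_{j,k}\}$ and $B_j=\{b_{j,1},\dots,b_{j,k}\}$.
The outer blocks have $k$ objects with two names each, namely $a_{0,i}=b_{0,i}$ and $a_{m+1,i}=b_{m+1,\pi(i)}$.

We define orders $\prec_0$ and $\prec_1$ and read their indices modulo two.
Start from $D_0\prec\dots\prec D_{m+1}$.
Exchange the blocks $D_j$ and $D_{j+1}$ for all odd $j\le m$ to obtain $\prec_0$, and for all even $j\le m$ to obtain $\prec_1$.
Then $D_j\prec_j D_{j+1}$ and $D_{j+1}\prec_{j+1}D_j$, and the orders agree on non-consecutive blocks.
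For $j\in[1,m]$ and $\tau_j=(\alpha\ \beta)$, let
\[ A_j\prec_j B_j,\qquad B_j\prec_{j+1}A_j,\qquad a_{j,\alpha}\prec_j a_{j,\beta},\qquad a_{j,\beta}\prec_{j+1}a_{j,\alpha}. \]
The orders agree on all other pairs within a block, which is possible by making $a_{j,\alpha}$ and $a_{j,\beta}$ consecutive.
For all $j\in[0,m]$ and $i\in[1,k]$ there are two agents.
The agent $f_{j,i}$ has order $\prec_j$, starts with $a_{j,i}$, and has target $a_{j+1,i}$.
The agent $f'_{j,i}$ has order $\prec_{j+1}$, starts with $b_{j+1,i}$, and has target $b_{j,i}$.

Suppose that the target is reached.
Every swap moves an agent up in its own order and down in the other one.
So the two orders disagree on any two objects that one agent holds over time.
In particular, $f_{j,i}$ and $f'_{j,i}$ only hold objects of $D_j\cup D_{j+1}$.
Moreover, $f'_{j,p}$ can neither move from $b_{j+1,p}$ to another object of $D_{j+1}$ nor to $b_{j,p}$ from another object of $D_j$.
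Hence it swaps exactly once.
Its partner moves from $b_{j,p}$ to $b_{j+1,p}$ and is therefore some $f_{j,i}$.
Each $f_{j,i}$ changes blocks once, so $\rho_j(i):=p$ defines a permutation $\rho_j$.
No swap is possible within an outer block, so $\rho_0$ is the identity and $\rho_m=\pi$.

Let $j\in[1,m]$ and $\tau_j=(\alpha\ \beta)$, let $i\notin\{\alpha,\beta\}$, and let $p=\rho_{j-1}(i)$.
The orders agree within $B_j$ and on all pairs within $A_j$ that contain $a_{j,i}$.
So $f_{j-1,i}$ swaps $b_{j,p}$ directly for $a_{j,i}$.
Its partner moves within $D_j$ and has order $\prec_j$, so it is some $f_{j,i'}$.
This agent cannot have moved to $a_{j,i}$ from another object of $A_j$, so $i'=i$.
It cannot move on from $b_{j,p}$ within $D_j$, so $\rho_j(i)=p$.
Thus $\rho_j$ is $\rho_{j-1}$ or $\rho_{j-1}\circ\tau_j$, and $\pi$ is the product of a subsequence.

Conversely, take such a subsequence, and let $\rho_j$ be the product of its members among $\tau_1,\dots,\tau_j$.
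Initially, every $f_{0,i}$ holds $b_{0,\rho_0(i)}$.
For $j=1,\dots,m+1$ in turn, suppose that every $f_{j-1,i}$ holds $b_{j-1,p}$ with $p=\rho_{j-1}(i)$.
It swaps with $f'_{j-1,p}$, which thereby reaches its target, and receives $b_{j,p}$.
For $j=m+1$ this is its own target.
For $j\le m$, it then swaps with $f_{j,i}$, unless $\tau_j=(\alpha\ \beta)$ is in the subsequence and $i\in\{\alpha,\beta\}$.
For these two indices we instead use the swaps
\[ \{f_{j-1,\alpha},f_{j,\beta}\},\qquad\{f_{j-1,\alpha},f_{j,\alpha}\},\qquad\{f_{j-1,\beta},f_{j,\alpha}\}. \]
All these swaps are rational.
Afterwards, every $f_{j-1,i}$ holds its target and every $f_{j,i}$ holds $b_{j,\rho_j(i)}$, as required.
\end{proof}

\section{Conclusion}
We have strengthened the NP-hardness of \ra{} on cliques~\cite{MB} to a lower bound that, under SETH, matches exhaustive search up to a factor of $(n!)^{o(1)}$.
The same bound holds for \ro{}.
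We have also shown that, unless $\mathrm{P}=\mathrm{NP}$, neither the length of the lists nor the number of different lists makes \ra{} fixed-parameter tractable on its own.

Our lower bound uses many different lists, while our reduction for two orders gives only NP-hardness.
It is open whether two orders allow a running time of $2^{\Oh(n)}$.
One may also ask for the best base of the exponent for small list lengths such as four.
Finally, the swaps in our main construction use edges of a graph of unbounded degree.
It would be interesting to know whether $(n!)^{1-o(1)}$ time is also needed on graphs of bounded degree.

\end{document}
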